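\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxed,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\op}[1]{\textup{\texttt{#1}}}
\newcommand{\dat}[1]{\textup{\textsf{#1}}}
\SetKwFor{Procedure}{procedure}{}{end procedure}
\DontPrintSemicolon

\title{A general swap object from\\ test-and-sets and registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic, wait-free, linearizable swap object over an arbitrary
set of values, built from unbounded arrays of two-process test-and-set bits and
read-write registers of unbounded size. With $n$ processes, an operation takes
$O(\log n\cdot\log^3(n+t))$ steps in the worst case, where $t$ is the number of
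operations invoked before it finishes. This is $O(\log^4 n)$ when $t$ is
polynomial in $n$. To our knowledge, no bound sublinear in $n$ was known from
these base objects, even for one-shot use, except when the object holds a single
bit. We also show that the constant cost achievable for one bit does not extend
to more than $n$ values: a deterministic implementation then needs
$\Omega(\log\log n)$ steps, even if max registers are available.
\end{abstract}

\section{Introduction}

A swap object holds a value and has one operation, which installs a new value and
hands back the one it replaced. Swap and test-and-set both have consensus
number~$2$~\cite{Herlihy91}, and Afek, Weisberger, and Weisman~\cite{AWW93} showed
that test-and-set bits and registers suffice to implement swap for any number $n$
of processes. Their construction can take $\Theta(n\log n)$ steps per operation
even if each process uses it once (see~\cite{Aspnes12}). Afek, Morrison, and
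Wertheim~\cite{AMW11} later found a simpler one that tolerates unbounded
concurrency. We know of no implementation from these objects whose cost is
sublinear in $n$.

Aspnes~\cite{Aspnes12} showed that the one-bit case is much cheaper: three steps
on a max register and an array of test-and-set bits are enough. His method relies
on the fact that a one-bit swap need not identify the operation linearized just
before it. He asked whether the cost of general swap can be reduced, and pointed
to three values as a first case beyond his method. Results for related objects do
not settle the question. Bounded fetch-and-increment has a polylogarithmic
implementation from test-and-set~\cite{AACGZ11}, but knowing its rank does not
tell an operation who holds the previous rank. FIFO queues were recently
implemented from the same base objects, at an optimal cost of $\Theta(n)$
steps~\cite{DKZ26}.

We answer Aspnes's question by implementing swap over any set of values in
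$O(\log n\cdot\log^3(n+t))$ steps per operation, where $t$ is the number of
operations invoked so far (Theorems~\ref{thm-cost} and~\ref{thm-lin}). The
algorithm is deterministic, needs no advance bound on $t$, and is wait-free in
infinite executions. Its cost is $O(\log^4 n)$ for one-shot or polynomial use,
and is sublinear in $n$ as long as $t\le 2^{n^c}$ for a constant $c<1/3$. It uses
unbounded space and large registers, and for a single bit Aspnes's algorithm
remains faster. Some such loss is necessary: with more than $n$ values, no
deterministic algorithm on his base objects runs in $o(\log\log n)$ steps
(Theorem~\ref{thm-lower}).

Operations are ordered in rounds. The $m$ participants of a round each propose a
set of waiting operations. They cannot agree on one proposal, but test-and-set
lets them discard half of the proposals, and registers then let them agree on the
fate of all but $m/2$ processes. This bounds the number of retries by a constant
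on average. An operation that retries too often moves to a second copy of the
algorithm, whose operations take priority. At most half of the operations move,
so there are $O(\log t)$ copies in use. Finally, a tournament lets an operation
find its predecessor without examining every unsettled operation in between.

Several ingredients are borrowed. Grouping operations into numbered rounds
follows~\cite{Aspnes12}, and claiming a position while blocking unclaimed
positions below it follows~\cite{AMW11}. The principle that $k$ competing
proposals obstruct at most $k-1$ agreements is familiar from the BG
simulation~\cite{BG93} and from simultaneous consensus~\cite{AGRRT10}; our way of
achieving it resembles the classifier tree of Attiya and Rachman~\cite{AR98}. We
also use Gafni's adopt-commit technique~\cite{Gafni98} and Peterson's
filter~\cite{Peterson81}.

Because our test-and-set bits are shared by only two processes each, they have
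randomized register implementations of constant expected cost~\cite{TV02}. The
same step bound therefore holds in expectation from registers alone, against an
adaptive adversary that invokes at most $t$ operations.

\section{Model}

There are $n\ge2$ asynchronous processes, numbered $0,\dots,n-1$. We may assume
that $n$ is a power of two, and logarithms are base~$2$. A \concept{step} is one
operation on a base object, and an adversary chooses the order of steps. An
implementation is \concept{wait-free} if every operation finishes after finitely
many of its own steps. It is \concept{linearizable}~\cite{HW90} if, in every
execution, the completed operations and some of the pending ones can be arranged
in a legal sequential order that respects the order of non-overlapping operations.

Our base objects are multi-writer registers of unbounded size and
\concept{two-process test-and-set bits}. The operation $\op{TAS}$ returns $0$ to
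its first caller and $1$ afterwards. Each bit has two roles, and each role may be
played at most once, by a process that need not be known in advance. We allow
infinite arrays of both kinds of object.

We use three known constructions.
\begin{itemize}
\item A \concept{duel} is a consensus object with two roles, each played at most
once. Both callers obtain the same value, which one of them has proposed. It takes
$O(1)$ steps using two registers and a test-and-set bit~\cite{Herlihy91}.
\item A \concept{renaming network}~\cite{AACGZ11,AACGG14} is a sorting network
with a two-process test-and-set bit at each comparator. Each process may call it
once. If $m$ processes have called it, the names returned are distinct and lie in
$\{1,\dots,m\}$. With Batcher's network~\cite{Batcher68}, a call takes
$O(\log^2 n)$ steps.
\item A single-writer \concept{snapshot} has one component per process, which its
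owner can update, and an atomic scan of all components. It has a wait-free
linearizable implementation from registers with $O(n^2)$ steps per
operation~\cite{AADGMS93}. If it is limited to $b\ge n$ updates, it has one with
$O(\log^2 b\log n)$ steps per update and $O(\log b)$ per scan~\cite{AACE15}.
\end{itemize}

\section{Implementation}

We build three auxiliary objects, combine them in Section~\ref{sec-swap}, and
bound the cost in Section~\ref{sec-cost}.

\subsection{Boards}

A \concept{board} is a set to which a process can \emph{post} an item and whose
entire contents it can \emph{read}. Items are tagged with their poster and a
sequence number, and are never removed. A board is essentially a snapshot, but we
must remove the advance limit on the number of updates.

\begin{lemma}\label{lem-board}
A board has a wait-free linearizable implementation from registers. If at most $b$
posts have been invoked, a post takes $O(\log^2(n+b)\log n)$ steps and a read takes
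$O(\log(n+b))$ steps, apart from a total overhead of $O(\log^2(n+b)\log n)$ steps
per process.
\end{lemma}

\begin{proof}
Let $E=2\log n+1$. We use snapshots $Z_1,\dots,Z_E$ and flags $\dat{moved}[e]$,
initially clear. For $e<E$, the snapshot $Z_e$ allows $n^{2^e}+1$ updates per
process, and $Z_E$ is unlimited. Each process keeps an epoch $e$, initially $1$,
and a set $X$, initially empty.

An operation adds its item, if any, to $X$ and then repeats the following. If
$e<E$ and the process has invoked more than $n^{2^e}$ posts, it sets
$\dat{moved}[e]$. Otherwise it updates its component of $Z_e$ to $X$ (unless they
are already equal), scans $Z_e$, and reads $\dat{moved}[e]$. If the flag is clear,
the operation finishes, and its \emph{view} is the union of the scanned
components. If it has not finished, it scans $Z_e$ again, adds all it sees to $X$,
and increments~$e$. A read returns its view.

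Views from one epoch increase in the order of their scans. A view from epoch $e$
was scanned before $\dat{moved}[e]$ was set, so it is contained in the set $X$ of
every process that leaves epoch $e$, and hence in every view from a later epoch.
Once an operation has finished in an epoch, no operation that starts afterwards
can finish in an earlier one. Thus views are totally ordered by inclusion, and
each contains all views obtained before its operation began.

Let $V$ be the largest view of a finished operation, as a function of time.
Linearize a post when its item enters $V$, and a read at the first moment of its
interval at which $V$ contains its view. Order simultaneous posts by the smallest
view containing their item, and put each read just after the items of its view.
This is a linearization.

Epoch $e\ge2$ is reached only if $b>n^{2^{e-1}}$. For $e<E$, an update of $Z_e$
costs $O(4^e\log^3 n)$ and a scan costs $O(2^e\log n)$. These are within the
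stated bounds, and the costs of changing epochs form a geometric series. If epoch
$E$ is reached, its $O(n^2)$ cost is $O(\log b)$.
\end{proof}

From now on we treat board operations as atomic.

\subsection{Agreeing on most coordinates}

We first need a one-shot procedure $\op{gather}(x)$ that returns a set of inputs,
such that \emph{some input belongs to every returned set}. Take a complete binary
tree with one leaf per process and one register per edge. A process starts at its
leaf with the set $\{x\}$. At each edge on the way to the root, it writes its set
to that edge's register, reads the register of the sibling edge, and takes the
union. This costs $O(\log n)$ steps. Suppose inductively that all sets written on
an edge share an element. Of two sibling edges, consider the one written first.
Every process passing through their parent either writes that register or reads
it after it has been written, so it keeps the shared element. This proves the
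property.

Now let \concept{proposals} come from a totally ordered set, and let
$\varphi(x,q)$ be a fixed function giving the \concept{verdict} of proposal $x$ on
process $q$. The one-shot procedure $\op{agree}$ in Algorithm~\ref{alg-agree}
returns a \concept{report}. This gives each process a grade in $\{0,1,2\}$, along
with a verdict if the grade is positive. Each call to $\op{gather}$ in the code
uses a separate instance, and the total cost is $O(\log^2 n)$ steps.

\begin{algorithm}[t]
\Procedure{$\op{agree}(x)$}{
  $y\gets$ a name from the renaming network\;
  $x\gets$ the result of proposing $x$ in duel $\lceil y/2\rceil$, in role $y\bmod 2$\;
  $f[q]\gets x$ for all $q$\;
  \For{$i\gets1$ \KwTo $\log n$}{
    $G\gets\op{gather}(f)$\;
    for all $q$: $f[q]\gets\min_{g\in G}g[q]$ if the $i$-th most significant bit
    of $q$ is $0$, and $f[q]\gets\max_{g\in G}g[q]$ otherwise\;
  }
  $G\gets\op{gather}(\langle\varphi(f[q],q)\rangle_q)$\;
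  for all $q$: $w[q]\gets v$ if $g[q]=v$ for all $g\in G$, and $w[q]\gets{?}$ if
  there is no such $v$\;
  $G\gets\op{gather}(w)$\;
  \Return the report that gives $q$ grade $0$, $1$, or $2$ according as all, some
  but not all, or none of the entries $g[q]$, $g\in G$, are $?$, and whose verdict
  on $q$ is an entry other than $?$\;
}
\caption{Agreement on most coordinates}
\label{alg-agree}
\end{algorithm}

In a given execution, let $I_q$ be the set of values of $f[q]$ held by callers at
the end of the loop.

\begin{lemma}\label{lem-agree}
Suppose $m$ processes call $\op{agree}$.
\begin{enumerate}
\item[(a)] The sets $I_q$ together contain at most $\lceil m/2\rceil$ proposals.
If $q<q'$, no element of $I_q$ exceeds any element of $I_{q'}$.
\item[(b)] All reports that give $q$ a positive grade have the same verdict on
$q$, and it is $\varphi(x,q)$ for some $x\in I_q$. If one report gives $q$
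grade~$2$, all give it a positive grade.
\item[(c)] If $\varphi(\cdot,q)$ is constant on $I_q$, every report gives $q$
grade~$2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only duels $1,\dots,\lceil m/2\rceil$ are used, which gives the first part of~(a).
By induction, after $i$ passes of the loop every caller has $f[q]=f[q']$ whenever
$q$ and $q'$ share their first $i$ bits. Let $q<q'$ first differ in bit $i$, and
let $g$ be a vector common to all sets gathered in pass $i$. Then $g[q]=g[q']$,
and every caller leaves this pass with $f[q]\le g[q]\le f[q']$. Later passes only
select among existing values of the same coordinate. This proves~(a).

Any $w[q]\ne{?}$ equals the $q$-th entry of the common vector of the next-to-last
$\op{gather}$, so the verdict is unique. If some caller obtains grade $2$, the
common vector of the last $\op{gather}$ has an entry other than $?$ at $q$, and
every caller sees it. This proves~(b). Under the hypothesis of~(c), no caller sets
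$w[q]$ to~$?$.
\end{proof}

\subsection{Lists}

A \concept{list} has \concept{slots} $0,1,2,\dots$, some of which become
\concept{marked} over time. Whether a slot is marked is determined by the contents
of a board, and a marked slot stays marked. The list has two operations. The
operation $\op{enter}(s)$ asks for slot $s$ to be included. It may be called at
most once for each $s$, and only after $s$ is marked. The operation $\op{pred}(s)$
finds the preceding included slot. It may be called at most once for each $s$, and
only after $\op{enter}(s)$ has returned true.

Arrange the dyadic intervals $[i2^h,(i+1)2^h)$ in a binary tree with no root,
whose leaves are the slots. A node is marked if it contains a marked slot. Each
node $u$ has a flag $\dat{open}[u]$, a test-and-set bit $\dat{tie}[u]$, and a duel
$\dat{gate}[u]$ that decides \dat{in} or \dat{out}. One role of the duel belongs to
$\op{enter}$ and the other to $\op{pred}$. The code is in
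Algorithm~\ref{alg-list}. Every test of whether a node is marked reads the board
afresh.

\begin{algorithm}[t]
\Procedure{$\op{enter}(s)$}{
  read the board\;
  \lIf{every item $\dat{search}(s',X)$ with $s'>s$ has $s\in X$}{\Return true\label{line-early}}
  choose an item $\dat{search}(s',X)$ with $s'>s$, and let $u$ be the leaf $s$\;
  \While{true}{
    $w\gets$ the parent of $u$; $\beta\gets$ whether the sibling of $u$ is marked\;
    \If{$s'\in w$ or $\dat{open}[w]$}{
      propose \dat{in} to $\dat{gate}[u]$ and \Return whether it decides \dat{in}\;}
    \If{$\beta$ and $\op{TAS}(\dat{tie}[w])=0$}{
      propose \dat{out} to $\dat{gate}[u]$ and \Return whether it decides \dat{in}\;}
    $u\gets w$\;
  }
}
\Procedure{$\op{probe}(u)$}{
  set $\dat{open}[w]$, where $w$ is the parent of $u$\;
  propose \dat{in} to $\dat{gate}[u]$ if $u$ is marked, and \dat{out} otherwise\;
  \Return whether it decides \dat{in}\;
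}
\Procedure{$\op{pred}(s)$}{
  $X\gets$ the set of marked slots; post $\dat{search}(s,X)$; $u\gets$ the leaf $s$\;
  \While{$0\notin u$}{
    \If{$u$ has a left sibling $v$ and $\op{probe}(v)$}{
      \While{$v$ is not a leaf}{
        $v\gets$ the right child of $v$ if $\op{probe}$ of that child returns
        true, and the left child otherwise\;}
      \Return $v$\;
    }
    $u\gets$ the parent of $u$\;
  }
  \Return \dat{none}\;
}
\caption{A list}
\label{alg-list}
\end{algorithm}

Fix an execution. A node is \concept{cut} if its gate decides \dat{out} at any
point in the execution. It is \concept{live} if it is marked and neither it nor
any ancestor is cut.

\begin{lemma}\label{lem-list}
No role of a gate or test-and-set bit is played twice, and the following hold.
\begin{enumerate}
\item[(a)] If $\op{enter}(s)$ returns true then $s$ is live, and if it returns
false then $s$ is not live.
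\item[(b)] $\op{pred}(s)$ returns the largest live slot below $s$, or \dat{none}
if there is none.
\item[(c)] If $s$ is marked before every call $\op{pred}(s')$ with $s'>s$ begins,
then $\op{enter}(s)$ does not return false.
\end{enumerate}
Both operations are wait-free. If only slots below $M$ are used, each takes at most
one post and $O(\log M)$ board reads and other steps.
\end{lemma}

\begin{proof}
Part~(c) follows from Line~\ref{line-early}. The cost bound and wait-freedom hold
because $\op{enter}$ stops below the least common ancestor of $s$ and $s'$, while
$\op{pred}$ ascends and descends at most once.

Call $s$ \emph{early} if $\op{enter}(s)$ returns in Line~\ref{line-early}. A call
to $\op{enter}$ that passes this line is a \emph{climber}, and it \emph{reaches}
the successive values of $u$. A call to $\op{pred}$ is a \emph{searcher}. We prove
five claims, assuming for now that no two searchers probe the same node.

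\emph{(1) At most one climber reaches each node.}
Use induction on height, and suppose that climbers reach both children of $w$.
Each one's slot was marked before it computed $\beta$, so the later of the two to
do so obtains true. If both are to reach $w$, that climber must apply $\op{TAS}$
to $\dat{tie}[w]$. But the first to apply it stops. In particular, the climber's
role in each gate, and each role in $\dat{tie}[w]$, is played at most once.

\emph{(2) A node containing an early slot is not reached by a climber and is not
cut.}
An early slot $e$ was marked before any item $\dat{search}(s',X)$ with $s'>e$ was
posted: either $e\in X$, or the item was posted after $\op{enter}(e)$ read the
board. Searchers probe only nodes to the left of their own slot, so none proposes
\dat{out} at a node containing $e$.

It remains to exclude climbers, which we do by induction on height. The claim is
clear for leaves. Suppose a climber goes from $u$ to a parent $w$ containing $e$.
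By induction, $e$ is in the sibling of $u$. The climber's chosen slot $s'$ lies to
the right of $w$, so $e$ was marked before the climber saw that search item, and
it obtained $\beta=\text{true}$. It must therefore have lost $\dat{tie}[w]$ to a
climber that reached the sibling, contrary to the induction hypothesis.

\emph{(3) If a climber goes from $u$ to its parent $w$, then $u$ is not cut.}
The climber found $\dat{open}[w]$ clear after $u$ was marked, so any searcher
probing $u$ proposes \dat{in}. By~(1), no climber proposes anything at $u$.

\emph{(4) If $w$ is marked when $\dat{open}[w]$ is first set, then some child of
$w$ is marked at that time and is not cut.}
Let $u$ be a child marked at that time. No searcher proposes \dat{out} at $u$.
Suppose a climber does. This climber saw the sibling of $u$ marked and then found
$\dat{open}[w]$ clear, so no searcher proposes \dat{out} at the sibling. It also
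won $\dat{tie}[w]$, so no climber proposes \dat{out} there. Thus the sibling has
the required properties.

\emph{(5) Every slot for which $\op{enter}$ returns true, every node whose flag is
set, and every node to which a searcher descends is live, and is already marked
when this happens.}
Use induction on time. Early slots are covered by~(2). Suppose a climber returns
true at $u$, with parent $w$. Then $u$ is not cut, and by~(3) neither are the nodes
it passed below $u$. It suffices to show that $w$ is live. If the climber proposed
\dat{in}, then either $w$ contains $s'$, for which $\op{enter}$ has already
returned true, or $\dat{open}[w]$ was set. If it proposed \dat{out}, a searcher
proposed \dat{in} after setting $\dat{open}[w]$. In each case $w$ is live by
induction.

An ascending searcher sets flags only at ancestors of its own slot, which are live
and marked. A descending searcher sets them only at nodes to which it has
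descended. Finally, a searcher descends only to a child of a node whose flag is
set. Either that child's gate has decided \dat{in}, so that it is marked and not
cut, or its sibling is cut and~(4) applies.

We now remove the assumption. When a searcher from $s'$ probes $u$, every slot
strictly between $u$ and $s'$ lies in a node it has already found to be cut. If a
searcher from some $s<s'$ also probes $u$, then $s$ is such a slot. Applying~(5)
to the execution just before the first repeated proposal to a gate gives a
contradiction.

Part~(a) follows from~(5) and the fact that $\op{enter}(s)$ returns false only
when a node containing $s$ is cut. For~(b), a returned slot is live by~(5), and
every slot the searcher skipped lies in a cut node.
\end{proof}

\subsection{The swap operation}\label{sec-swap}

Represent an operation by a record $a$ containing its process, a sequence number,
and its input. A dummy operation $a_0$ carries the initial value. To perform a
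swap, a process calls $\op{place}_0(a)$ in Algorithm~\ref{alg-swap}, obtains a pair
$(b,\sigma)$, and returns the input of $b$.

The procedure $\op{place}_j$ runs at \concept{level} $j$. It returns the
operation's predecessor among the operations that reach level $j$, together with a
\concept{stamp} giving its position. We will see that level $L=n^2+n$ is never
reached. A level-$j$ stamp is a sequence of $L-j$ integers, and stamps are compared
lexicographically. The stamp of $a_0$ consists of zeros.

Each level has its own board, a register $\dat{last}$, an instance $\op{agree}_r$
for each round $r\ge1$, and a list for each possible operation $c$. Search items
are tagged with their list. The list of $c$ will hold the operations ordered after
$c$ and before the next operation from level $j+1$. Besides search items, the board
holds the following.

\begin{description}
\item[Reports.] Round $r$ is \concept{finished} once a report from $\op{agree}_r$
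has been posted. Round $0$ is finished initially.
\item[Anchors.] An anchor $(\sigma,c)$ says that $c$ obtained stamp $\sigma$ at
level $j+1$. Initially the only anchor is that of $a_0$. Anchors are ordered by
stamp, with ties broken in a fixed way.
\item[Statuses.] The status of a process is the last one it posted, and is either
\dat{idle} (as it is initially) or a pair $(a,\rho)$. In the latter case, $a$ is
\concept{eligible} for round $r$ if, for every $i$ with $\rho<i<r$, the board
contains a report for round $i$ that gives this process the verdict $\bot$ with
positive grade.
\item[Marks.] Slot $s$ in the list of $c$ is marked, with \concept{occupant} $a$,
if the board contains $\dat{mark}(c,s,a)$. It is also marked with occupant $a$ if
$s=2ni+p$ for a process $p$, and the board contains a report for round $i$ giving
$p$ a verdict $(\sigma,c,a)$ with grade~$2$.
\end{description}

A proposal is a triple $(\sigma,c,S)$, where $(\sigma,c)$ is an anchor and $S[q]$
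is an operation of process $q$ or $\bot$. Proposals are ordered first by anchor
and then in any fixed way. The verdict of this proposal on $q$ is $\bot$ if
$S[q]=\bot$, and is $(\sigma,c,S[q])$ otherwise.

\begin{algorithm}[t]
\Procedure{$\op{round}()$}{
  read the board, and compute from this one read:\label{line-propose}\linebreak
  $r\gets$ the first unfinished round; $(\sigma,c)\gets$ the largest anchor;\linebreak
  $S[q]\gets$ the operation of $q$ eligible for $r$, or $\bot$, for all $q$\;
  post $\op{agree}_r((\sigma,c,S))$ as a report for round $r$\;
  \Return $r$\;
}
\Procedure{$\op{link}(c,s,a)$}{
  post $\dat{mark}(c,s,a)$\;
  \lIf{$\op{enter}(s)$ on the list of $c$ returns false}{\Return \dat{fail}}
  $s'\gets\op{pred}(s)$ on the list of $c$\;
  \Return $c$ if $s'=\dat{none}$, and the occupant of $s'$ otherwise\;
}
\Procedure{$\op{place}_j(a)$}{
  $\dat{last}\gets a$\;
  $\rho\gets$ the last finished round on the board\;
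  \For{$k\gets1,2,\dots$}{
    $\mathit{quit}\gets(k>12)$ and $(j<n^2$ or $\dat{last}\ne a)$\;
    post the status \dat{idle} if $\mathit{quit}$, and $(a,\rho)$ otherwise\;
    $r\gets\op{round}()$; read the board\;
    \If{a report for a round $i\in(\rho,r]$ gives $p$ a verdict $(\sigma,c,a)$
        with positive grade}{
      $b\gets\op{link}(c,2ni+p,a)$\;
      \lIf{$b\ne\dat{fail}$}{\Return $(b,(\sigma,2ni+p))$}
    }
    \lIf{$\mathit{quit}$}{leave the loop}
    $\rho\gets r$\;
  }
  $(c,\sigma)\gets\op{place}_{j+1}(a)$\;
  post the anchor $(\sigma,a)$\;
  $r\gets\op{round}()$\label{line-flush}\;
  $b\gets\op{link}(c,2nr+n+p,a)$\label{line-close}\;
  \Return $(b,(\sigma,0))$\;
}
\caption{Level $j$ of the swap object, for process $p$}
\label{alg-swap}
\end{algorithm}

We show in Section~\ref{sec-lin} that Line~\ref{line-close} never yields
\dat{fail}. So that the code is defined before then, replace that result by $a_0$.
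An operation that calls $\op{place}_{j+1}$ is \concept{promoted} from level $j$.
The register $\dat{last}$ is needed only for wait-freedom in extremely long
executions.

Fix a level. A proposal is \emph{made} at the read in Line~\ref{line-propose}.
Finished rounds form an initial segment, and we will repeatedly use the following
fact:
\begin{quote}
Every proposal for round $r$ is made after round $r-1$ finishes and before round
$r$ finishes.
\end{quote}
A process takes part in each round at most once. The \concept{window} of a loop
iteration is its nonempty interval of rounds $(\rho,r]$. The windows of an
operation are consecutive, and all windows of a process are disjoint. The slots
$2ni,\dots,2ni+2n-1$ \emph{belong} to round $i$. A process calls $\op{link}$ on a
slot only after its round has finished, and no slot is passed to $\op{link}$ twice.
Hence Lemma~\ref{lem-list} applies to every list.

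Round $i$ \concept{assigns} $a$ if some report for it has a verdict $(\sigma,c,a)$
with positive grade. By Lemma~\ref{lem-agree}(b), this verdict comes from a
proposal for round $i$ and is the only verdict that round gives to the process
of~$a$.

\begin{lemma}\label{lem-window}
If round $i$ assigns $a$, then $i$ exceeds the initial value of $\rho$ in $a$'s
call. If $a$ has left the loop, by returning or by promotion, then $i$ lies in one
of its windows. A window of $a$ contains at most one round that assigns an
operation of $a$'s process, and that operation is $a$.
\end{lemma}

\begin{proof}
The proposal naming $a$ was made after $a$ posted a status, which gives the first
claim.

If $a$ was promoted, it posted \dat{idle} before the last round of its last window
finished, so no proposal for a later round names it. If $a$ returned from the loop
using round $i'$, then each status $(a,\rho)$ has $\rho<i'$, and no report for
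round $i'$ gives its process the verdict $\bot$ with positive grade. So $a$ is not
eligible for any round after $i'$. This proves the second claim.

By these two claims, a round in a window of $a$ cannot assign an earlier or later
operation of the same process. Suppose rounds $i<i'$ in one window $(\rho,r]$ both
assign $a$. The proposal naming $a$ in round $i'$ was made before that iteration
ended, and so used a status $(a,\rho')$ with $\rho'\le\rho<i$. Eligibility then
requires the verdict $\bot$ in round $i$, a contradiction.
\end{proof}

\subsection{Step complexity}\label{sec-cost}

Fix a finite execution and a level. An iteration \concept{fails} if it has
$\mathit{quit}$ false and ends without returning. Process $p$ is
\concept{disputed} in a round if that round's set $I_p$ contains two different
proposals. It is \concept{anchor-disputed} if $I_p$ contains proposals with
different anchors.

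\begin{lemma}\label{lem-fail}
If two consecutive iterations of an operation of $p$ fail, then $p$ is disputed in
the first window or anchor-disputed in the first round of the second window.
\end{lemma}

\begin{proof}
Let $a$ be the operation. We first observe that an iteration cannot fail if its
window contains a round $i$ in which $\varphi(\cdot,p)$ is constant on $I_p$ and
different from $\bot$. In that case every report for round $i$ gives this verdict
grade~$2$. By Lemma~\ref{lem-window}, the verdict names $a$ and the iteration calls
$\op{link}$ on the corresponding slot. That slot is marked from the moment round
$i$ finishes. Larger slots belong to rounds $i$ or later, so calls to $\op{pred}$
on them begin after that moment. By Lemma~\ref{lem-list}(c), $\op{link}$ does not
return \dat{fail}.

Let the first window be $(\rho,r]$, and suppose $p$ is not disputed in it. By the
observation, every report for these rounds gives $p$ the verdict $\bot$ with
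grade~$2$. A proposal for round $r+1$ is made after the first iteration posts its
status and before the second iteration ends. It therefore sees the status
$(a,\rho)$ or $(a,r)$, and in either case finds $a$ eligible. If all proposals in
$I_p$ for round $r+1$ had the same anchor, they would have the same verdict on $p$,
different from $\bot$. The second iteration would then not fail.
\end{proof}

\begin{lemma}\label{lem-half}
If $N$ operations have called $\op{place}_j$, then at most $6N$ iterations have
failed at level $j$, at most $8N$ calls to $\op{round}$ have been made there, and
at most $N/2$ operations have been promoted from it.
\end{lemma}

\begin{proof}
Let $F$ count failed iterations and $P$ count calls to $\op{round}$. Each operation
has at most one iteration that has not failed, and executes Line~\ref{line-flush}
at most once. So $P\le F+2N$.

Let $D$ count the pairs $(p,r)$ such that $p$ is disputed in round $r$, and let
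$D'$ count the anchor-disputed pairs. By Lemma~\ref{lem-agree}(a), the sets
$I_0,I_1,\dots$ of a round occur in sorted order, and each disputed process
accounts for a different strict increase in this order. A round with $m\ge1$
callers therefore has at most $\lceil m/2\rceil-1\le m/2$ disputed processes. Hence
$D\le P/2$.

Proposals are ordered first by anchor, so the same reasoning shows that a round
whose proposals use $h\ge1$ anchors has at most $h-1$ anchor-disputed processes.
The largest anchor on the board changes at least $h-1$ times while those proposals
are being made. These periods are disjoint for different rounds, and at most $N$
anchors are posted. Hence $D'\le N$.

Apply Lemma~\ref{lem-fail} to every failed iteration except the last failed
iteration of each operation. Since the windows of a process are disjoint,
\[
  F\le D+D'+N\le \tfrac12(F+2N)+2N,
\]
so $F\le6N$ and $P\le8N$. Each promoted operation has at least $12$ failed
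iterations, so there are at most $N/2$ of them.
\end{proof}

Lemma~\ref{lem-half} alone would let an operation be promoted forever if new
operations kept arriving. The filter prevents this.

\begin{lemma}\label{lem-filter}
No operation reaches level $L=n^2+n$. At each level $j\ge n^2$, an operation
performs $O(n)$ iterations.
\end{lemma}

\begin{proof}
Let $j\ge n^2$, and suppose $m\ge1$ processes are simultaneously inside
$\op{place}_{j+1}$. Among their operations, let $a$ be the last to have written the
level-$j$ register $\dat{last}$. Before $a$ was promoted, another operation
overwrote that value. At that moment $m+1$ processes were inside $\op{place}_j$. A
call at level $L$ would thus imply $n+1$ processes at level $n^2$.

Next, suppose $a$ finds $\dat{last}=a$ at the start of iteration $k>12$. Between
$a$'s write to $\dat{last}$ and this read, the only other operations that make
proposals at this level are the at most $n-1$ that wrote $\dat{last}$ earlier and
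had not returned. From then on none of them can read its own record there, so each
makes at most $14$ further proposals.

If $\rho$ is $a$'s initial value, all proposals for rounds after $\rho+1$ are made
after its write. So at most $14(n-1)+1$ of its first $k-1$ windows contain a round
with another caller. A round with one caller has no disputes. By
Lemma~\ref{lem-fail}, at least one of any two consecutive such windows contains a
dispute. Hence $k=O(n)$.
\end{proof}

\begin{theorem}\label{thm-cost}
Algorithm~\ref{alg-swap} is wait-free and uses only registers and two-process
test-and-set bits. In an execution in which at most $t$ swap operations are
invoked, each takes $O(\log n\cdot\log^3(n+t))$ steps.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-filter}, the number of iterations of an operation, over all
levels, is bounded by a function of $n$. The auxiliary objects are wait-free, so
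the algorithm is too.

Let $\ell=\log(n+t)$. By Lemma~\ref{lem-half}, level $j$ is reached only if
$j\le\log t$. An operation performs at most $13$ iterations at each level below
$n^2$. At higher levels it performs $O(n^2)$ in total, and it reaches them only if
$n^2\le\log t$. So it performs $O(\ell)$ iterations altogether.

Lemma~\ref{lem-half} also shows that each level has $O(t)$ rounds and $O(t)$ posts,
so all slots used are $O(nt)$. An iteration consists of $O(1)$ posts, $O(\ell)$
board reads, and $O(\ell+\log^2 n)$ other steps, as does the code at one level
after the recursive call. By Lemma~\ref{lem-board}, this costs $O(\ell^2\log n)$
steps. The board overhead is also $O(\ell^2\log n)$ per level. The total is
$O(\ell^3\log n)$.
\end{proof}

Tromp and Vit\'anyi~\cite{TV02} implement a linearizable two-process test-and-set
from registers in a constant expected number of steps against an adaptive
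adversary. Substitute their construction for our bits. Theorem~\ref{thm-cost}
bounds the number of calls to it under every schedule, and each call has constant
expected cost conditioned on the execution before it. Against an adaptive adversary
that invokes at most $t$ operations, we thus obtain a swap object from registers
alone with $O(\log n\cdot\log^3(n+t))$ expected steps per operation.

\section{Linearizability}\label{sec-lin}

We linearize operations in the order of their level-$0$ stamps. At each level, the
promoted operations keep the order they received at the next level, and the
remaining operations fill the lists between them.

\begin{theorem}\label{thm-lin}
For any set of values, calling $\op{place}_0$ and returning the input of the
resulting operation implements a linearizable swap object.
\end{theorem}

\begin{proof}
By wait-freedom, any finite execution can be extended so that all its pending
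operations finish. It suffices to consider such an execution. We prove the
following for the calls to $\op{place}_j$, by downward induction on $j$.
\begin{enumerate}
\item[(i)] Their stamps are distinct and exceed that of $a_0$. Each call returns
the operation immediately preceding it in stamp order, counting $a_0$.
\item[(ii)] If one call returns before another begins, the first has the smaller
stamp.
\end{enumerate}
For $j=0$ these statements give the theorem, and for $j=L$ they are vacuous.

Assume they hold at level $j+1$. Let $c_0=a_0,c_1,\dots,c_m$ be the operations
there in order of their stamps $\sigma_0<\sigma_1<\dots<\sigma_m$. The anchors at
level $j$ are the pairs $(\sigma_k,c_k)$, and only the lists of $c_0,\dots,c_m$ are
used.

We first check that the occupant of every marked slot calls $\op{enter}$ on it.
This is immediate if the slot was marked by $\op{link}$. Otherwise a report for
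some round $i$ assigns the occupant with grade~$2$. By Lemma~\ref{lem-window},
round $i$ lies in a window of the occupant and is the only round there that assigns
it. By Lemma~\ref{lem-agree}(b), every report for round $i$ carries this verdict
with positive grade. So the occupant finds it and calls $\op{link}$. By
Lemma~\ref{lem-list}(a), the live slots are therefore exactly those for which
$\op{enter}$ returns true.

Now consider the list of $c_k$. By~(i) at level $j+1$, the only operation that uses
it in Line~\ref{line-close} is $c_{k+1}$, if $k<m$. Let $r$ be the round that
$c_{k+1}$ obtains in Line~\ref{line-flush}. Its anchor was posted before round $r$
finished, so every proposal for a later round has an anchor larger than
$(\sigma_k,c_k)$. Every other marked slot in this list thus has the form $2ni+q$
with $i\le r$ and $q<n$, and is smaller than the slot of $c_{k+1}$. By
Lemma~\ref{lem-list}(c), Line~\ref{line-close} does not yield \dat{fail}.

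Each operation at level $j$ consequently occupies exactly one live slot. In slot
order, the live slots of the list of $c_k$ hold some unpromoted operations,
followed by $c_{k+1}$ if $k<m$. Each of these unpromoted operations has stamp
$(\sigma_k,s)$, where $s>0$ is its slot. The operation $c_k$ has stamp
$(\sigma_k,0)$, and $c_{k+1}$ has stamp $(\sigma_{k+1},0)$. Stamp order is
therefore $a_0$ followed by the concatenation of the lists. By
Lemma~\ref{lem-list}(b), each operation returns the previous occupant of its list,
or $c_k$ if it is first in the list of $c_k$. This proves~(i).

For~(ii), suppose the call of $x$ returns the stamp $(\sigma,s)$ before the call of
$y$ begins. An anchor with stamp $\sigma$ is on the board by the time $x$ returns.
There are two cases.
\begin{itemize}
\item If $y$ is promoted, then $\sigma$ is either $\sigma_0$ or the stamp of a
level-$(j+1)$ call that returned before $y$'s began. By induction, $y$ obtains a
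larger stamp at level $j+1$, and hence at level $j$.
\item Otherwise, $y$'s stamp $(\sigma',s')$ comes from a proposal naming $y$, which
was made after $x$ returned. That proposal used the largest anchor, so
$\sigma'\ge\sigma$. Its round was then unfinished, whereas $s$ is either $0$ or a
slot belonging to a round that had already finished. So $s'>s$.
\end{itemize}
In both cases $y$ has the larger stamp.
\end{proof}

\section{A lower bound}

A \concept{max register}~\cite{AAC12} is a register whose reads return the largest
value written so far. Treating these as base objects gives one-bit swap constant
cost~\cite{Aspnes12}, but cannot do so for general swap. The proof uses the method
of erasing invisible processes, known from lower bounds for mutual
exclusion~\cite{AK02}.

\begin{theorem}\label{thm-lower}
Consider any deterministic wait-free linearizable $n$-process swap object with more
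than $n$ values, built from registers, max registers, and test-and-set bits shared
by any number of processes. It has an execution in which each process invokes at
most one operation and some operation takes $\Omega(\log\log n)$ steps.
\end{theorem}

\begin{proof}
Give the processes distinct inputs, all different from the initial value. We build
a schedule $\alpha$ in phases. It contains steps only of two disjoint sets of
processes, $V$ and $H$. Initially $V$ is empty and $H$ contains everyone. After $i$
phases, $|V|\le i$ and each process in $H$ has taken $i$ steps. For $Q\subseteq H$,
let $\alpha_Q$ be $\alpha$ with the steps of $H\setminus Q$ deleted. We maintain
two properties.
\begin{enumerate}
\item[(a)] Processes in $V\cup Q$ receive the same responses in $\alpha_Q$ as in
$\alpha$.
\item[(b)] Each base object has at most one \emph{owner} in $H$. Its state after
$\alpha_Q$ depends on $Q$ only through whether $Q$ contains the owner, and not at
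all if there is no owner.
\end{enumerate}
Discarding a process from $H$ and deleting its steps preserves both properties, as
does moving it to $V$.

If $p\in H$ has finished, it returns the same value in $\alpha_{\{p\}}$, so this is
the initial value or the input of a process in $V$. No two operations in $\alpha$
return the same value. Thus at most $i+1$ processes in $H$ have finished. Discard
them, and let $m$ remain.

Suppose their next steps access at least $\sqrt m$ distinct objects. Keep one
process per object, and draw an edge from each to the owner of its object, if that
is another kept process. A graph of out-degree at most one is $3$-colorable. Keep
a largest color class, and let each of its processes take its step and become the
owner of the object it accesses.

Otherwise more than $\sqrt m$ processes are about to access one object. Keep only
these, discard the owner, and keep at least half of the rest, all about to apply
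the same kind of operation. Let them all take their steps. If the steps are
test-and-sets, move the first process to $V$. If they are writes, move the last
process to $V$, scheduling the largest value last in the case of a max register.
Reads require no change.

Both cases preserve (a) and (b), and leave at least $\sqrt m/3-2$ processes in $H$.
For large $n$, as long as $i\le\log\log n$ and $|H|\ge\log n$, a phase therefore
leaves at least $|H|^{1/3}$ processes. So $H$ is still nonempty after
$\Omega(\log\log n)$ phases.
\end{proof}

\section{Conclusion}

Swap over any set of values can be built from test-and-set bits and registers at a
cost polylogarithmic in the number of processes and operations. The processes
never agree on a whole round. It is enough that they agree on all but a number of
coordinates equal to half the number of participants, since the remaining
operations can withdraw and try again, eventually at a higher priority.

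For one-shot swap, the deterministic step complexity now lies between
$\Omega(\log\log n)$ and $O(\log^4 n)$, and it would be good to close this gap. We
do not know whether the dependence on $t$ can be removed while keeping the cost
polylogarithmic in $n$, or whether small registers suffice. Our lower bound also
leaves open whether a fixed number of values, such as three, can be handled in a
constant number of steps with max registers.

\end{document}
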